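# Control Improvisation Across Rényi Entropies: A Dichotomy at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control improvisation asks for a policy that succeeds with a given probability while remaining unpredictable. Two measures of unpredictability are in use. A bound on the probability of each path is tractable against an adversary, and causal Shannon entropy is tractable against chance. These correspond to the orders ∞ and 1 of causal Rényi entropy, and we ask whether any order is tractable against both. We consider explicit acyclic games, any fixed positive rational or infinite order, and a tolerance written in binary. On deterministic games, every finite order is PSPACE-complete. On Markov decision processes, order ∞ is PSPACE-complete and every finite order other than 1 is #P-hard. Thus, under standard complexity assumptions, the two known tractable cases are the only ones. The lower bounds use exponentially small tolerances and do not exclude efficient coarse approximation.

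## I. Introduction

A controller used for testing or patrolling should meet its specification without always doing the same thing. Control improvisation [3] makes this a synthesis problem: a soft constraint bounds the probability of success from below, and a randomness constraint bounds predictability.

The reactive theory has two versions. *Reactive control improvisation* (RCI), due to Fremont and Seshia [2], bounds the probability of each path. On deterministic games it is solved in polynomial time by counting paths. Vazquez-Chanlatte, Junges, Fremont and Seshia [1] showed that this constraint behaves poorly in stochastic environments, and replaced it by a bound on causal Shannon entropy. Their problem, *entropic reactive control improvisation* (ERCI), is solved on Markov decision processes (MDPs) by a search over one scalar. For games they give an algorithm with an output-sensitive running time, and they present ERCI as a conservative extension of RCI.

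Each measure therefore has an efficient algorithm for one kind of uncertainty. Does either remain efficient for the other kind? If not, does some measure between or beyond them handle both?

**Contributions.** We place both measures in the family of causal Rényi entropies $H_\alpha$. For explicit acyclic games and a tolerance given in binary, we classify every rational order $\alpha>0$ and the order $\infty$.

| Order | Deterministic games | MDPs |
|---|---|---|
| $\alpha=1$ (ERCI) | **PSPACE-complete** | in P [1] |
| finite $\alpha\ne1$ | **PSPACE-complete** | **#P-hard, in PSPACE** |
| $\alpha=\infty$ (RCI) | in P [2] | **PSPACE-complete** |

The bold entries are proved here. In particular, no order is tractable in both columns unless P = PSPACE. The main construction is for deterministic games. It shows that the curvature of the entropy lets a game without chance moves evaluate a quantified Boolean formula.

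**Overview.** Sec. II separates RCI from ERCI on a small game. Sec. III states the problem and the main theorem, and Sec. IV collects basic tools. Secs. V and VI treat MDPs and deterministic games. Sec. VII discusses related work. The longer proofs are in Sec. IX.

## II. Motivating Example

A system under test chooses one of two modes. In the first mode the tester has three inputs, one of which completes the test. In the second it has two inputs, and both complete the test.

Suppose that no path may have probability above $d=1/2$. Then the tester can guarantee success with probability $1/2$, and no more.

Suppose instead that it must guarantee Shannon entropy $h$. If $h>\log2$, the second mode makes this impossible. If $h\le\log2$, the tester can guarantee success with probability $3/4$, because $(3/4,1/8,1/8)$ has entropy above $\log 2$.

So no entropy threshold reproduces the constraint $d=1/2$. The equivalence of RCI and ERCI on deterministic games stated in [1, Prop. 4] therefore fails. We will see that the two problems also differ in complexity.

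## III. Problem Statement

### A. Games

A *game* is a finite acyclic multigraph with an initial state and two terminal states $\top,\bot$. Every other state has an outgoing edge and belongs to *ego*, to *env*, or to *chance*. Edges leaving a chance state carry positive rational probabilities. A game is *deterministic* if it has no chance states, and is an *MDP* if it has no env states. Graphs are explicit and numbers are written in binary.

A policy maps each path ending in a state of its player to a distribution over edges. Subdividing edges by single-action states gives the alternating format of [1]. As in the core problem of [1], hard constraints are assumed to have been removed by preprocessing.

### B. Causal Rényi Entropy

For a complete path $\xi$, let $\pi(\xi)$ be the product of the probabilities of ego's choices along $\xi$. Given policies for both players, put

$$H_\alpha=\frac{\log\mathbb E[\pi(\xi)^{\alpha-1}]}{1-\alpha},\qquad H_1=\mathbb E[-\log\pi(\xi)],\qquad H_\infty=-\log\max_{\Pr(\xi)>0}\pi(\xi).$$

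Logarithms are natural, and $H_1,H_\infty$ are limits of the first expression. The quantity $H_1$ is the causal entropy of [1]. On deterministic games, guaranteeing $H_\infty\ge\log(1/d)$ is the RCI constraint.

A pair $(p,h)$ is *achievable* if some ego policy ensures $\Pr(\top)\ge p$ and $H_\alpha\ge h$ against every env policy. It suffices to consider deterministic env policies, since the others are mixtures of these.

### C. Control Improvisation

> **The problem $\mathrm{CI}_\alpha$.** Given a game and rationals $p,h$ and $\kappa>0$ in binary, accept if $(p,h)$ is achievable, and reject if $(p-\kappa,h-\kappa)$ is not. Otherwise either answer is allowed.

The tolerance $\kappa$ avoids equality tests between transcendental numbers. Lower bounds for $\mathrm{CI}_\alpha$ also apply to exact realizability.

**Theorem 1.** *Fix $\alpha\in\mathbb Q_{>0}\cup\{\infty\}$. Then $\mathrm{CI}_\alpha$ is in PSPACE.*

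1. *On deterministic games, it is in P if $\alpha=\infty$ and is PSPACE-complete otherwise.*
2. *On MDPs, it is in P if $\alpha=1$, is PSPACE-complete if $\alpha=\infty$, and is #P-hard otherwise.*

*PSPACE-hardness is under polynomial-time many-one reductions, and #P-hardness is under polynomial-time Turing reductions.*

## IV. Improvisation as Multi-Objective Optimization

### A. Achievable Sets

Let $S_s\subseteq[0,1]\times[0,\infty)$ be the compact set of nonnegative pairs achievable from state $s$. Write $M_r(x_i;w)=(\sum_iw_ix_i^r)^{1/r}$ for the power mean over the support of $w$. Here $M_0$ is the geometric mean and $M_{-\infty}$ is the minimum.

Let the edges of $s$ lead to states with sets $S_i$. Both players choose their continuations separately after each edge, which gives three rules.

- **Env.** $S_s=\bigcap_iS_i$.
- **Ego.** A nonnegative pair $(p,h)$ lies in $S_s$ iff there are a distribution $w$ and pairs $(p_i,h_i)\in S_i$ with
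$$p\le\sum_iw_ip_i,\qquad e^h\le M_{1-\alpha}(e^{h_i}/w_i;\,w).\tag{1}$$
- **Chance.** The same holds with $w$ prescribed and $e^{h_i}$ in place of $e^{h_i}/w_i$.

**Proposition 1.** *For each order in Theorem 1, $\mathrm{CI}_\alpha$ is in PSPACE.*

### B. Flows

We also use the sequence form of a policy [9]. A *flow of mass $m$* assigns a number $y(\xi)\ge0$ to each path, starting with $m$. This number is split among the edges of an ego state and copied to all edges of any other state. Flows of mass $m$ are exactly the functions $m\pi$.

Let $c(\xi)$ be the product of the chance probabilities on $\xi$. Against a deterministic env policy, a path consistent with that policy has probability $c(\xi)\pi(\xi)$.

### C. The Tractable Cases

In a deterministic game, define the *widths* $W$ and $W_\top$ by summing at ego states and minimizing at env states. For $W$, both terminals count 1. For $W_\top$, only $\top$ does. By [2, Thm. 4.1], a pair $(p,h)\in[0,1]\times[0,\infty)$ is achievable at order $\infty$ iff $W\ge e^h$ and $W_\top\ge pe^h$.

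In an MDP at order 1, the achievable set is convex. The smooth Bellman equations [1, 5] compute $\max(h+\lambda p)$ for each $\lambda\ge0$, and hence its support function. Solving $\mathrm{CI}_1$ is then a one-dimensional convex minimization to accuracy $\kappa/3$, which takes polynomial time.

## V. The Control Improvisation Problem for MDPs

### A. Order ∞

A policy has $H_\infty\ge\log m$ iff its flow of mass $m$ is at most 1 on every complete path. Let $F_s(m)$ be the maximum of $\sum_{\xi\text{ ends in }\top}c(\xi)y(\xi)$ over such flows from $s$. The best success probability is $F_s(m)/m$.

By induction, $F_s$ is concave and piecewise linear with integer breakpoints. It is therefore described by the nonincreasing *list* of its slopes on unit intervals:

- The lists of $\top$ and $\bot$ are $(1)$ and $(0)$.
- An ego state merges the lists of its successors in sorted order.
- A chance state averages them entry by entry, truncating to the shortest.

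These are the parallel and series rules for convex-cost flows [14]. Merging compares entries and shifts their indices, which is enough to play a subset-sum game.

**Proposition 2.** *$\mathrm{CI}_\infty$ is PSPACE-hard on MDPs. So is the exact Core RCI problem of [1], whose randomness constraint is $\max_\xi\Pr(\xi)\le d$.*

A footnote in [1] cautions that the RCI algorithm need not extend to stochastic games. Proposition 2 shows that no polynomial-time extension exists, even without an adversary, unless P = PSPACE.

### B. Finite Orders

Spreading mass $y$ over $n$ parallel paths contributes $n^{1-\alpha}y^\alpha$ to the power sum defining $H_\alpha$. For $\alpha\ne1$, varying $n$ gives different exits of an MDP different curvatures. A sharply curved exit absorbs an almost fixed amount of mass, so the remaining mass acts as a counter. At order 1, parallel paths add only the linear term $y\log n$, and this mechanism disappears.

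**Proposition 3.** *For rational $\alpha>0$ with $\alpha\ne1$, $\mathrm{CI}_\alpha$ is #P-hard on MDPs.*

## VI. The Control Improvisation Problem for Deterministic Games

In this section games are deterministic, $\alpha>0$ is a fixed rational, and $\gamma=1-1/\alpha$.

### A. Weighted Widths

For $z>1$, let $\mu(z,p)=(pz^\gamma+1-p)^{1/\gamma}$, read as $z^p$ if $\gamma=0$. The *weighted width* of a state is

$$Z_s(z)=\max\{e^h\mu(z,p):(p,h)\in S_s\}.$$

Thus $Z_\top=z$ and $Z_\bot=1$.

**Lemma 1.** *At an ego state, $Z_s=\sum_iZ_i$.*

Env states are easier to describe after a change of variables. Let $B(y)=(y^\gamma-1)/\gamma$, read as $\log y$ if $\gamma=0$. This function is increasing. Fix a scale $n\ge1$, and associate with $(p,h)$ the *line*

$$L(x)=N^\gamma p\,x+B(N),\qquad N=e^h/n.$$

Then $L(B(z))=B(N\mu(z,p))$. Hence the function $V_s$ defined by $V_s(B(z))=B(Z_s(z)/n)$ is the maximum of the lines of $S_s$. In particular it is convex.

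**Lemma 2.** *Let $L$ be the line of $(p,h)\in[0,1]\times[0,\infty)$. If $V_s-L$ attains a nonnegative minimum on the open interval $B((1,\infty))$, then $(p,h)\in S_s$.*

### B. Envelope Circuits

Near a fixed value of $z$, games behave like the following model. An *envelope circuit* computes convex functions of $t\in\mathbb R$ with three kinds of gates:

- an *input* $t^2+ct+b$, with $|c|\le2$;
- an *average* $\sum_iw_iX_i+b$, where the weights $w_i>0$ sum to 1;
- a *meet* $\bigwedge_iX_i$, the largest convex function below all the $X_i$.

All constants are rational, and $|b|\le4$.

**Proposition 4.** *Given an envelope circuit with output $X$ and a rational $\varepsilon\in(0,1)$, one can compute in polynomial time a deterministic game and rationals $p,h$ and $\kappa>0$ such that:*

1. *if $X\ge3\varepsilon$ everywhere, then $(p,h)$ is achievable;*
2. *if $X(0)\le\varepsilon$, then $(p-\kappa,h-\kappa)$ is not achievable.*

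The term $t^2$ comes from the curvature of $B(z+1)$ as a function of $B(z)$. This curvature is positive at every finite order and vanishes at order $\infty$.

### C. Evaluating Quantifiers

On a flat piece of a meet, the value at the midpoint is the average of the values at the ends. A meet can therefore turn one evaluation point into two. We build small circuits with exponentially many flat pieces and use them to append one digit at a time to the evaluation point. The digits record a truth assignment.

**Proposition 5.** *Given a quantified Boolean formula, one can compute in polynomial time an envelope circuit with output $X$ and a rational $\varepsilon\in(0,1)$ such that $X(0)\le\varepsilon$ if the formula is true, and $X\ge3\varepsilon$ everywhere if it is false.*

PSPACE is closed under complement, so Propositions 4 and 5 give PSPACE-hardness. Together with Secs. IV and V, this proves Theorem 1.

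## VII. Discussion and Related Work

### A. Control Improvisation in the Literature

The closest works are [1] and [2], which supply the two tractable cases. The PSPACE-hardness results of [2] concern richer specification formalisms, such as temporal logic. Ours hold for explicit graphs. Gittis, Vin and Fremont [4] study maximum-entropy improvisation with costs and labels in the non-reactive setting.

One can also ask how well the RCI improviser performs at other orders. Here Shannon entropy is again exceptional.

**Proposition 6.** *Consider a deterministic game and a threshold $p$ with $0<W_\top/W\le p<1$. The improviser of [2] for $d=p/W_\top$ guarantees success probability $p$. Its guaranteed $H_\alpha$ falls short of the optimum at $p$ by at most*

$$\frac{\log2}{\alpha-1}\quad(1<\alpha<\infty),\qquad\qquad\frac{\alpha}{1-\alpha}\log\frac1{1-p}\quad(0<\alpha<1).$$

*For $\alpha=1$ and $p=1/2$, the shortfall is unbounded over games.*

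### B. Additional Related Work

Maximizing Shannon path entropy in MDPs is a convex problem that can be approximated efficiently [15, 16]. Recent hardness results of Akshay et al. [17] and Krishna et al. [18] concern a different objective, the entropy of the state distribution at each step. They already hold for a single player who minimizes it.

Chen et al. [6] give set-valued recursions like those of Sec. IV for multi-objective stochastic games. They prove PSPACE-hardness when the number of objectives is part of the input. Our deterministic games have two objectives and no chance moves. Haase and Kiefer [7] use quantified subset sum for MDPs with explicit accumulated costs. In Proposition 2, the policy's own probability mass replaces the cost.

Several ingredients are classical. The pairing of Rényi entropy with a power mean through Hölder's inequality goes back to Campbell [11]. Reading a convex envelope as the splitting of a point is familiar from games with incomplete information [12]. Doubling the number of oscillations with each layer resembles depth separations for neural networks [13].

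## VIII. Conclusion

Within the causal Rényi family, and at high precision, an adversary calls for order $\infty$ and chance calls for order 1. For MDPs at finite orders other than 1, the exact complexity between #P-hardness and PSPACE remains open. It also remains open whether a useful randomness measure outside this family is tractable in both settings.

## References

[1] M. Vazquez-Chanlatte, S. Junges, D. J. Fremont, S. A. Seshia. Entropy-guided control improvisation. RSS 2021. arXiv:2103.05672.

[2] D. J. Fremont, S. A. Seshia. Reactive control improvisation. CAV 2018. arXiv:1804.05037.

[3] D. J. Fremont, A. Donzé, S. A. Seshia, D. Wessel. Control improvisation. FSTTCS 2015.

[4] A. Gittis, E. Vin, D. J. Fremont. Randomized synthesis for diversity and cost constraints with control improvisation. CAV 2022.

[5] B. D. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy.* PhD thesis, CMU, 2010.

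[6] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. MFCS 2013.

[7] C. Haase, S. Kiefer. The odds of staying on budget. ICALP 2015.

[8] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theor. Comput. Sci.*, 2006.

[9] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.

[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[11] L. L. Campbell. A coding theorem and Rényi's entropy. *Inf. Control*, 1965.

[12] R. J. Aumann, M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[13] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

[14] W. Bein, P. Brucker, A. Tamir. Minimum cost flow algorithms for series-parallel networks. *Discrete Appl. Math.*, 1985.

[15] T. Chen, T. Han. On the complexity of computing maximum entropy for Markovian models. FSTTCS 2014.

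[16] Y. Savas, M. Ornik, M. Cubuktepe, M. O. Karabag, U. Topcu. Entropy maximization for Markov decision processes under temporal logic constraints. arXiv:1807.03223.

[17] S. Akshay, R. Goyal, A. Neeraje, P. Srivastava. Entropy objectives in Markov decision processes. arXiv:2606.21726.

[18] S. Krishna, D. Latha, D. Reji, A. Trivedi. Stochastic games with distributional entropy objectives. arXiv:2611.18470.

[19] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.

## IX. Proofs

We repeatedly use that $n$ parallel paths can be built from $O(1+\log n)$ ego states. Constants may depend on $\alpha$.

### A. Membership in PSPACE (Proposition 1)

We give an alternating polynomial-time algorithm, which suffices by [19]. It maintains a state and a claimed pair.

At a terminal, it checks the claim directly. At an env state, it chooses a successor universally. At any other state, it guesses pairs $(p_i,h_i)$, and also $w$ if the state is ego's. It checks the rule of Sec. IV-A up to an additive error $\eta$ in $p$ and $h$, and then chooses universally which $(p_i,h_i)$ to verify.

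The rules are monotone. They commute with adding a constant to all $p_i$ or to all $h_i$. Hence errors only add along a path, and taking $\eta$ below $\kappa$ divided by the number of states gives soundness.

For completeness, round true witnesses $(p_i,h_i)$ down, so that they remain achievable. Each $h_i$ is at most the logarithm of the number of paths. The entropy bound in (1) is therefore Hölder continuous in $w$, with a fixed exponent and an at most exponential constant. So polynomially many bits suffice for every guess. ∎

### B. MDPs at Order ∞ (Proposition 2)

**List programs.** Consider a program of $k$ steps. Each step forms a rational singleton list, merges two earlier lists, or takes a positive rational combination of two earlier lists, truncated to the shorter one.

An MDP of polynomial size can represent the list $\Lambda$ of step $j$ as $\frac12+C^{-j}\Lambda$, for a sufficiently large power of two $C$. Singletons are coins. Combinations and rescalings are chance states whose leftover probability leads to the constant list $(\frac12,\dots,\frac12)$ of length $2^k$. Merges are ego states applied after rescaling.

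By doubling, short programs produce constant lists and the ramp $R_\ell=(0,-2,\dots,-2(\ell-1))$ for any length $\ell$ written in binary. They can also add a constant to a list and truncate it.

**Encodings.** A list *encodes* $\varphi$ if its first $m$ entries sum to $-m(m-1)+\varphi(m)$, and $|\varphi(m+1)-\varphi(m)|\le1$ throughout. Set $\varphi(m)=0$ for $m\le0$. Entry $j$, counted from zero, is then within 1 of $-2j$. Let $\Lambda_1,\Lambda_2$ have length $\ell$ and encode $\varphi_1,\varphi_2$.

- *Average.* The list $(\Lambda_1+\Lambda_2)/2$ encodes $(\varphi_1+\varphi_2)/2$.
- *Shift.* Merging $R_a$ with $\Lambda_1-2a$ concatenates them. Truncated to length $\ell$, the result encodes $\varphi_1(m-a)$.
- *Compare.* In the merge of $\Lambda_1$ and $\Lambda_2$, positions $2i$ and $2i+1$ hold the two $i$-th entries, larger first. Add the merge of $R_\ell$ and $R_\ell-2$, whose entry $j$ is $-2\lceil j/2\rceil$. The result has length $2\ell$ and encodes
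$$\varphi(2i)=\varphi_1(i)+\varphi_2(i),\qquad\varphi(2i+1)=\max\{\varphi_1(i+1)+\varphi_2(i),\ \varphi_1(i)+\varphi_2(i+1)\}.$$

**Reduction.** It is PSPACE-complete to decide $Q_1x_1\cdots Q_nx_n:\sum_ia_ix_i=T$, where each $Q_i$ is $\exists$ or $\forall$, the $x_i$ range over $\{0,1\}$, and $a_i,T$ are natural numbers in binary [8].

Let $v_n(r)=[r=0]$. Let $v_{i-1}(r)$ be the maximum of $v_i(r)$ and $v_i(r-a_i)$ if $Q_i=\exists$, and their average if $Q_i=\forall$. Then $v_0(T)=1$ if the sentence is true, and $v_0(T)\le1-2^{-n}$ otherwise.

For $i=n,\dots,0$ we construct a spacing $D\ge2$ and a list of length $D(T+1)$ encoding a function with

$$\varphi(Dr)=0,\qquad\varphi(Dr+1)=v_i(r)\qquad\text{for all integers }r\le T.$$

Start with $D=2$ and the list $(1,-3,-4,-6,-8,\dots)$. At a universal quantifier, average the current list with its shift by $Da_i$. At an existential quantifier, compare these two lists and double $D$. Both steps preserve the invariant.

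For the final spacing, put $m=DT+1$. The best success probability subject to $H_\infty\ge\log m$ is

$$\frac12+\frac{v_0(T)-m(m-1)}{C^km},$$

where $k$ is the length of the program. The true and false cases differ by at least $2^{-n}/(C^km)$. Since all slopes of $F$ lie in $[0,1]$, the ratio $F(m)/m$ is 1-Lipschitz in $\log m$. So we may take $\kappa$ to be a quarter of this difference, $p$ the value in the true case, and $h$ a rational in $[\log m-\kappa,\log m]$.

For the Core RCI problem, observe that all chance probabilities above are dyadic. Implement them by fair coins, and insert dummy coins so that every complete path contains the same number $f$ of flips. The lists do not change, and $\Pr(\xi)=2^{-f}\pi(\xi)$. Take $d=2^{-f}/m$. ∎

### C. MDPs at Finite Orders (Proposition 3)

Let $\psi(y)=y^\alpha/(\alpha-1)$, so that $\psi''(y)=\alpha y^{\alpha-2}>0$. Consider an MDP whose paths end in *exits*. An exit with parameters $r\in\mathbb R$ and $K>0$ pays $ry-K\psi(y)$ when a path brings mass $y$ to it. The *value* is the maximum, over flows of mass 1, of the sum of these payments weighted by $c(\xi)$.

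**Computing values with an oracle.** Suppose that $|r|$, $K$ and $1/K$ are at most exponential and can be approximated efficiently. Replace each exit by $\lceil\Theta K^{1/(1-\alpha)}\rceil$ parallel paths, followed by a coin with success probability $\frac12+r/C$. Here $\Theta$ and $C$ are large, and irrational parameters are rounded. Even splitting over parallel paths is optimal. With polynomially many bits in all parameters, the value is approximated to any prescribed exponential accuracy by the maximum of

$$C\left(p-\tfrac12\right)+\Theta^{\alpha-1}g,\qquad\text{where } g=\frac{e^{(1-\alpha)h}}{1-\alpha},$$

over achievable pairs $(p,h)$.

The entropy constraint reads $-\sum_\xi c(\xi)\psi(\pi(\xi))\ge g$, so the achievable set is convex in the coordinates $(p,g)$. Restricted to $p,h\ge-1$, it contains a known rectangle. The change of coordinates distorts distances by an at most exponential factor on the relevant range. An oracle for $\mathrm{CI}_\alpha$ is thus a weak membership oracle for a convex body with known inner and outer balls. For such bodies, weak linear optimization takes polynomially many oracle calls [10, Sec. 4.3].

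**Reduction.** Given positive integers $a_1,\dots,a_n$ and an integer $b\ge0$, we compute

$$Q(b)=\sum_{x\in\{0,1\}^n}\max(a\cdot x-b,0)^2.$$

If the $a_i$ are even and $b$ is odd, then $Q(b-1)-2Q(b)+Q(b+1)=2\,\#\{x:a\cdot x>b\}$. So computing $Q$ solves the #P-hard problem of counting knapsack solutions.

Put $A=b+\sum_ia_i$, take $0<\delta\le1/(2A)$, and let $T=1-\delta b$. Write

$$D(y,a)=\psi(y)-\psi(a)-\psi'(a)(y-a).$$

For $\Gamma>0$, an exit can pay $-\Gamma D(y,a)$ up to a constant. These constants add a known amount to the value.

For $i\le n$, state $s_i$ flips a fair coin. One outcome leads to $s_{i+1}$. The other lets ego choose between $s_{i+1}$ and an exit paying $-\Gamma D(y,\delta a_i)$. At $s_{n+1}$, ego chooses between an exit paying $-D(y,T)$ and an exit with $r=0$ and $K=1/\Gamma$. The optimal payment from $s_{n+1}$ with mass $m\in[0,1]$ is therefore

$$-D(\min(m,T),T)+O(1/\Gamma).$$

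Let $\Phi$ equal the main term for $m\ge\frac12$, and extend it to the left by its tangent. Then $\Phi$ is $\Lambda$-Lipschitz for a constant $\Lambda$, and by concavity it dominates the main term on $[0,1]$. Define $\Phi_{n+1}=\Phi$ and

$$\Phi_i(m)=\tfrac12\Phi_{i+1}(m)+\tfrac12\Phi_{i+1}(m-\delta a_i).$$

Sending exactly $\delta a_i$ to each exit offered at $s_i$ earns $\Phi_1(1)-O(1/\Gamma)$.

For the upper bound, Taylor's formula gives $D(y,\delta a_i)\ge c_0(y-\delta a_i)^2$ on $[0,1]$, with $c_0=\delta^{O(1)}$. Hence

$$\Phi_{i+1}(m-y)-\Gamma D(y,\delta a_i)\le\Phi_{i+1}(m-\delta a_i)+\frac{\Lambda^2}{4\Gamma c_0}.$$

By backward induction, the value is $\Phi_1(1)+O(n/(\Gamma c_0))$. Finally,

$$\Phi_1(1)=2^{-n}\sum_x\Phi(1-\delta\,a\cdot x)=-\frac\alpha2\,\delta^22^{-n}Q(b)+O(\delta^3A^3).$$

Choose $\delta$ to be a small constant multiple of $2^{-n}A^{-3}$, and then choose $\Gamma$ large. Both need only polynomially many bits, and rounding recovers the integer $Q(b)$. ∎

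### D. Weighted Widths (Lemmas 1 and 2)

*Proof of Lemma 1.* Put $N_i=e^{h_i}$ and $\mu_i=\mu(z,p_i)$. The function $\mu$ increases with $p$, and $\mu(z,\sum_iw_ip_i)=M_\gamma(\mu_i;w)$. For $\alpha\ne1$ we have $\frac1{1-\alpha}+\frac1\gamma=1$, with one of the exponents $1-\alpha,\gamma$ negative. The reverse Hölder inequality gives

$$M_{1-\alpha}(N_i/w_i;w)\,M_\gamma(\mu_i;w)\le\sum_iN_i\mu_i.$$

For $\alpha=1$, this is the inequality between geometric and arithmetic means. In both cases equality holds for $w_i\propto N_i\mu_i^{1/\alpha}$. Now apply (1) and maximize over each $(p_i,h_i)\in S_i$. ∎

*Proof of Lemma 2.* Changing the scale applies the same increasing affine map to $L$ and $V_s$, so assume $n=1$.

We first show that the lines of $S_s$ form a convex set. For $\alpha=1$, this follows from the concavity of entropy in the flow. For $\alpha\ne1$, put $m=e^{\gamma h}$ and $u=mp$, so that the line is $ux+(m-1)/\gamma$. The pair is achievable iff some flow of mass $m$ satisfies the following on the complete paths consistent with each deterministic env policy:

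$$\sum_{\xi\text{ ends in }\top}y(\xi)\ge u,\qquad\sum_\xi y(\xi)^\alpha\ \begin{cases}\le1&\text{if }\alpha>1,\\ \ge1&\text{if }\alpha<1.\end{cases}\tag{2}$$

These conditions are jointly convex in $(y,m,u)$.

Thus $V_s$ is the maximum of a compact convex set of lines, and each of its supporting lines belongs to that set. By hypothesis, $L+c$ supports $V_s$ for some $c\ge0$. So $L+c$ is the line of some $(p',h')\in S_s$, where $h'\ge h$ and $e^{\gamma h'}p'=e^{\gamma h}p$. If $\gamma\le0$, then $p'\ge p$ and we are done.

If $\gamma>0$, we have a flow satisfying (2) with mass $m'\ge m\ge u$. Its guaranteed success mass is computed by summing at ego states and minimizing at env states. By induction, it dominates a flow of mass $u$ that never reaches $\bot$: split $u$ within the successors' guarantees at ego states, and copy it at env states. A convex combination of the two flows has mass $m$ and still satisfies (2). ∎

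### E. Simulating Circuits by Games (Proposition 4)

**A regularity property.** For every gate $X$,

$$X(t)-t^2\text{ is concave and 2-Lipschitz.}\tag{3}$$

This is clear for inputs and is preserved by averages. For a meet, write $\min_iX_i=t^2+g$. Then $X(t)-t^2$ is the infimum of $\sum_jw_j\big(y_j^2+g(t+y_j)\big)$ over finite distributions with $\sum_jw_jy_j=0$. Each of these functions of $t$ is concave and 2-Lipschitz.

Since $X$ is also convex, it is differentiable, and $|X'(t)-2t|\le2$.

**Zooming.** Let the gates be $X_1,\dots,X_k$ in topological order. Below, $O(\cdot)$ hides factors polynomial in $k$, uniformly for $|t|\le4k+4$. On this range every $X_j$ is $O(1)$.

Define $V_0$ by $V_0(B(z))=B(z+1)$, and put $x_0=B(2)$. Since $V_0'(B(z))=(z/(z+1))^{1/\alpha}$, the number $\nu=V_0''(x_0)/2$ is positive. For small $\delta>0$, define the *zoom* of a function $V$ by

$$V^\delta(t)=\frac{V(x_0+\delta t)-V_0(x_0)-V_0'(x_0)\,\delta t}{\nu\delta^2}.$$

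Zooming preserves lines, convexity and order. If $B(z)=x_0+\delta t$, then $z=2+\delta t/B'(2)+O(\delta^2)$. With $\nu'=\nu/B'(3)$, Taylor's formula shows that

$$Z(z)=z+1+\nu'\delta^2g,\quad g=O(1)\qquad\Longrightarrow\qquad B(Z)\text{ has zoom }t^2+g+O(\delta)\text{ at }t.\tag{4}$$

Conversely, a zoom of size $O(1)$ forces $g=O(1)$.

By the equality case in Lemma 1, the tangent of $V_0$ at $x_0$ is the line with $p=2^{1/\alpha}/(1+2^{1/\alpha})$ and some $N>1$. Near it, $(p,\log N)$ are smooth coordinates on lines. For small $\delta$, every line whose zoom has coefficients $O(1)$ therefore comes from a pair in $[0,1]\times[0,\infty)$, at any scale.

**The game.** Gate $j$ becomes a state with scale $C^j$. Write $\bar Z_j$ for its weighted width divided by this scale.

- For an input $t^2+ct+b$, use an ego state with $\bar Z_j=z+1+\nu'\big(B'(2)\,c\,\delta\,(z-2)+b\delta^2\big)$.
- For an average, use an ego state with $\bar Z_j=(1+\nu'b\delta^2/3)\sum_iw_i\bar Z_i$.
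- For a meet, let env choose an argument $i$, after which ego has $C^{j-i}$ parallel paths to the state of gate $i$.

Round the two coefficients of each input, and the leading factor of each average, to rationals within $\delta^3$. They are positive for small $\delta$. Let $C$ be a common denominator of all resulting coefficients. By Lemma 1, the first two rules are then realized by integer numbers of parallel paths. In the third rule, the successors have normalized widths $\bar Z_i$ at the common scale $C^j$.

**Accuracy.** We claim that $V_j^\delta=X_j+O(\delta)$ for $|t|\le4(k-j)+4$. By (4), an input has error $O(\delta)$, and an average adds $O(\delta)$ to the largest error of its arguments. It remains to show that a meet adds no error.

Suppose that the arguments of a meet $X_j$ have error at most $e\le1$ on $[t-4,t+4]$. Let $\ell$ be the tangent of $X_j$ at $t$. For each argument, $X_i\ge\ell$, and by (3) the derivative of $X_i-\ell$ at $t'$ is within 4 of $2(t'-t)$. So $X_i-\ell$ grows by at least 3 from $t+3$ to $t+4$, and from $t-3$ to $t-4$.

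The convex function $V_i^\delta-(\ell-e)$ therefore attains its minimum inside $[t-4,t+4]$, where it is nonnegative. By Lemma 2, the pair corresponding to $\ell-e$ is achievable from every successor, and hence from the env state. Thus $V_j^\delta(t)\ge X_j(t)-e$.

Conversely, $t$ is a convex combination of points at which $\ell$ touches some $X_i$. By the derivative bound, these points lie within 2 of $t$. Since $V_j^\delta$ is convex and lies below every $V_i^\delta$, we get $V_j^\delta(t)\le X_j(t)+e$. This proves the claim.

**Thresholds.** Choose $\delta=\varepsilon/\mathrm{poly}(k)$ so that the output has error at most $\varepsilon/4$ on $[-4,4]$. Let $(p^*,h^*)$ be the pair whose line zooms to the constant $2\varepsilon$. For a small constant $c_1>0$, every pair within $c_1\delta^2\varepsilon$ of it has a zoomed line within $\varepsilon/4$ of $2\varepsilon$ on $[-4,4]$.

If $X(0)\le\varepsilon$, all these lines exceed $V_k^\delta$ at 0, so none of these pairs is achievable.

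If $X\ge3\varepsilon$, all these lines lie below $V_k^\delta$ on $[-4,4]$. By (3), $X$ grows by at least 5 from $\pm3$ to $\pm4$, so each difference attains its minimum inside this interval. By Lemma 2, all these pairs are achievable.

Finally, compute rationals $p,h,\kappa$ with both $(p,h)$ and $(p-\kappa,h-\kappa)$ in this neighborhood. All numbers have polynomially many bits. ∎

### F. Evaluating Formulas by Circuits (Proposition 5)

Let $\ell_u(t)=\frac34(2ut-u^2)$ be the tangent of $\frac34t^2$ at $u$, and let

$$q_c(t)=\tfrac34t^2+\tfrac14(t-c)^2.$$

For $|c|\le4$, this is a legal input gate. A *comb* $K_{P,\phi}$ is a gate that equals $q_c$ on $[c-\frac38P,\,c+\frac38P]$ for every *center* $c\in\phi+P\mathbb Z$ with $|c|\le2$.

**Step 1: For $P=2^{-j}$ and rational $\phi$, a comb needs only $O(j+1)$ gates.**

Subtract from $q_{c+\Delta}$ the tangent of $q_c$ at $t$. The difference is smallest at $t+\Delta/4$, and its minimum satisfies

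$$\tfrac3{16}\Delta^2-\tfrac12\Delta(t-c)\ge0\qquad\text{whenever }|t-c|\le\tfrac38|\Delta|.\tag{5}$$

For each period $P=1,\frac12,\frac14,\dots$, we build four combs $K_0,\dots,K_3$ with phases $\phi+iP/4$, valid for all centers with $|c|\le2+2P$. For $P=1$, take the meet of the relevant $q_c$ and apply (5).

To halve the period, form the four gates $\frac12(K_i+K_{i+1})-P^2/256$, with indices modulo 4. Note that

$$\tfrac12(q_{c-P/8}+q_{c+P/8})=q_c+P^2/256.$$

Together with the $K_i$, we now have eight gates with phases $\phi+iP/8$. Each equals $q_c$ on $I_c=[c-P/4,c+P/4]$ for its centers with $|c|\le2+3P/2$.

Let $Y,Y'$ be two of these gates whose phases differ by $P/2$. We show that $Y\wedge Y'$ is a comb of period $P/2$. Let $c$ be a center of $Y$ with $|c|\le2+P$, and let $\ell$ be the tangent of $q_c$ at a point $t$ with $|t-c|\le3P/16$. Convexity gives $\ell\le Y$. Also $\ell\le Y'$:

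- On $I_c$, the function $Y'-q_c$ is concave by (3) and vanishes at both ends. So $Y'\ge q_c\ge\ell$ there.
- On $I_{c\pm P/2}$, we have $Y'=q_{c\pm P/2}\ge\ell$ by (5).
- The minimizers $t\pm P/8$ in (5) lie strictly between $c-3P/4$ and $c+3P/4$. So $Y'-\ell$ increases outward at these two points, and by convexity it stays nonnegative beyond them.

Hence $(Y\wedge Y')(t)=q_c(t)$. Centers of $Y'$ are symmetric. The four pairs $Y,Y'$ give the four required combs.

**Step 2: A tangent bound.** Let $c$ be a center of a comb $K$ of period $P$. If $|u-c|\le P/4$ and $|\theta|\le P/4$, then for all $t$,

$$K(t)\ge\ell_u(t)+\tfrac14(u-c)^2+\big(\tfrac12(u-c)+\theta\big)(t-u)-\tfrac14\theta^2.\tag{6}$$

Indeed, the right side is the tangent of $q_c$, and so of $K$, at $u+\theta/2$. Equality holds for $\theta=0$ and $t=u$.

**Step 3: Positions.** Let the formula be $Q_0x_0\cdots Q_{n-1}x_{n-1}\,\varphi$, where $\varphi$ is a conjunction of $m$ nonempty clauses. Let $\beta\ge32$ be the least power of two with $\beta^2\ge96m\cdot16^n$. Put

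$$P_k=\beta^{-k},\qquad d_k=\frac{P_k}{32},\qquad\varepsilon=\frac{d_n^2}{\beta^2},\qquad\rho_k=\frac{16^{k-n}d_n^2}{32m}.$$

Then $\rho_0\ge3\varepsilon$.

A universal variable $x_k$ has a digit $j_k\in\{-1,1\}$ and is true iff $j_k=1$. An existential variable has a digit $j_k\in\{-1,0,1\}$ and is true iff $j_k\ne0$.

A *position of level $k$* is a sum $u=\sum_{i<k}j_id_i$. It lies in $P_k\mathbb Z$, determines its digits, and satisfies $|u|\le1/16$. Call it *true* if the remaining quantified formula is true under the assignment it encodes, and *false* otherwise.

We construct gates $X_n,\dots,X_0$ such that, for every position $u$ of level $k$:

- **(a)** $X_k\ge\ell_u$ everywhere;
- **(b)** if $u$ is false, then $X_k\ge\ell_u+\rho_k$ everywhere;
- **(c)** if $u$ is true, then $X_k(u)\le\ell_u(u)+\varepsilon$.

Since $\ell_0=0$, the output $X=X_0$ then proves the proposition.

**Step 4: The clauses.** To test whether digit $k$ equals $j$, use

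$$T_{k,j}=wK_{P_k,\,jd_k}+(1-w)K_{P_n,\,0},\qquad w=(P_n/P_k)^2\le\tfrac12.$$

Let $u$ have level $n$. Put $c=\sum_{i<k}j_id_i+jd_k$ and $y=u-c$. Then $y$ is within $2d_k/\beta$ of $(j_k-j)d_k$, so $|y|\le3d_k\le P_k/4$.

Apply (6) to the first comb with center $c$ and $\theta=0$. Apply it to the second with center $u$ and $\theta=-wy/(2(1-w))$, noting that $|\theta|\le w|y|\le P_n/4$. The extra linear terms cancel, and we obtain

$$T_{k,j}\ge\ell_u+\tfrac18wy^2,\qquad T_{k,j}(u)=\ell_u(u)+\tfrac14wy^2.$$

Now use $wd_k^2=d_n^2$. If $j_k=j$, then $wy^2/4\le\varepsilon$. Otherwise $|y|\ge d_k/2$, and $wy^2/8\ge d_n^2/32$.

Represent a clause by the meet of all $T_{k,j}$ for which the digit $j_k=j$ satisfies one of its literals. Let $X_n$ be the uniform average of the $m$ clauses. A meet lies below each argument and above any line that lies below all of them. Properties (a)–(c) follow.

**Step 5: The quantifiers.** Fix $k<n$, and abbreviate $P=P_k$, $d=d_k$ and $\rho=\rho_{k+1}$. With $j$ ranging over the digits allowed for $x_k$, define

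$$U_j=\tfrac12X_{k+1}+\tfrac12K_{P,\,7jd}-\tfrac{21}4j^2d^2,\qquad X_k=\tfrac12\bigwedge_jU_j+\tfrac12K_{P,\,0}.$$

Let $u$ have level $k$, and let $v=u+jd$ be its child with digit $j$. Put $r_j=\rho$ if $v$ is false and $r_j=0$ otherwise.

Apply (6) at $v$, with center $u+7jd$ and parameter $2\theta$. This is allowed for $|\theta|\le P/8$, since $6d\le P/4$. Combine it with $X_{k+1}\ge\ell_v+r_j$ and the identity

$$\ell_u(t)=\ell_v(t)-\tfrac32jd\,(t-v)-\tfrac34j^2d^2.$$

The result is

$$U_j(t)\ge\ell_u(t)+\tfrac12r_j+\theta(t-v)-\tfrac12\theta^2.\tag{7}$$

If $v$ is true, the equality case of (6) and property (c) for $X_{k+1}$ also give

$$U_j(v)\le\ell_u(v)+\varepsilon/2.\tag{8}$$

*Property (a).* Use (7) with $\theta=0$, together with $K_{P,0}\ge\ell_u$.

*Property (c).* If $u$ is true, then either its child with digit 0 is true, or both children with digits $\pm1$ are true. By (8) and convexity, the meet is at most $\ell_u(u)+\varepsilon/2$ at $u$. Also $K_{P,0}(u)=\ell_u(u)$.

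*Property (b).* If $u$ is false, then at most one child is true, and its digit is nonzero. Suppose that only digit $-1$ can be true; in the other case reverse the sign of $\theta$ below.

Take $\theta=\rho/(4d)$. Since $\rho\le d^2$, we have $\theta\le P/8$ and $\theta^2\le\rho/16$. For every digit, $r_j/2-\theta jd\ge\rho/4$. Hence (7) and (6) give

$$\bigwedge_jU_j\ge\ell_u+\theta(t-u)+\tfrac14\rho-\tfrac12\theta^2,\qquad K_{P,0}\ge\ell_u-\theta(t-u)-\tfrac14\theta^2.$$

Averaging yields

$$X_k\ge\ell_u+\tfrac18\rho-\tfrac38\theta^2\ge\ell_u+\tfrac1{16}\rho=\ell_u+\rho_k.$$

The construction uses $O(n)$ combs with $O(n\log\beta)$ gates each, and $O(n+m)$ further gates. All constants have polynomially many bits. ∎
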